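# A Short Proof that SGD Learns Low-Dimensional Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mousavi-Hosseini, Park, Girotti, Mitliagkas and Erdogdu proved that online stochastic gradient descent (SGD) with weight decay drives the first layer of a two-layer neural network to the *principal subspace* of a Gaussian multiple-index target. We give a short, self-contained proof of their theorem. It covers smooth and ReLU activations and both step size schedules, with the same high-probability rates. The main observation is that the loss becomes convex after one adds an explicit function of the pre-activations. This replaces Stein's lemma, the spectral estimates and the smoothing of ReLU. We also show that the penalty prescribed for constant step sizes works at every weight matrix, so the risk need not be tracked along the trajectory. Beyond elementary Gaussian integrals, the only probabilistic tools are the inequalities of Jensen, Markov and Hoeffding.

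## 1 Introduction

A neural network (NN) trained by gradient methods can adapt its features to the target. This is often studied through multiple-index models, in which the label depends on a few linear projections of the input [BES+22, DLS22]. For Gaussian inputs in $\mathbb R^d$, the main theorem of Mousavi-Hosseini, Park, Girotti, Mitliagkas and Erdogdu [MPG+22, Theorem 3] describes the effect at any width. After $T$ steps of online SGD with weight decay, the first-layer weights are within normalized distance $\mathcal O(\sqrt{d/T})$ of the span of the relevant directions. Their generalization, learnability and compressibility results rest on this theorem.

The original proof has three stages.

1. Stein's lemma expresses the population gradient through an $m\times m$ matrix, whose spectrum is bounded from both sides. For ReLU, this requires a softplus approximation and a limit.
2. A recursion is set up for the moment generating function (MGF) of the squared distance, restricted to a decreasing family of events.
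3. For constant step sizes, those events are controlled by a bound on the full Hessian, a second MGF recursion for the regularized risk, and a union bound over time.

Our proof changes these stages as follows.

- **Convexity replaces the first stage.** Only one inner product of the population gradient matters. Lemma 1 bounds it for both activations using the monotonicity of subgradients.
- **The second stage becomes a pathwise scalar inequality.** Proposition 3 sums this inequality and applies Markov's inequality once, for any admissible schedule.
- **The third stage disappears.** By Lemma 4, a single application of Hoeffding's inequality at initialization, the prescribed penalty is large enough everywhere in parameter space.

The argument also needs weaker hypotheses. The link function can be merely measurable, the ReLU constant in the penalty improves by a factor of four, and the condition $T\gtrsim(1/\delta)^{C/d}$ is dropped.

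Section 2 sets up the model and states the population estimate. Section 3 states the theorem and its two remaining ingredients, and Section 4 concludes. The appendices contain the complete proofs.

**Notation.** We write $\|\cdot\|_p$ for vector norms and $\circ$ for the entrywise product. The Frobenius inner product and norm are $\langle\cdot,\cdot\rangle_F$ and $\|\cdot\|_F$. Scalar functions act entrywise on vectors, and $\partial_1\ell$ is the derivative of the loss in its first argument. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. Numbered results of [MPG+22] refer to its September 2022 version.

### 1.1 Related work

**Convergence to the principal subspace.** The theorem and its setting are due to [MPG+22], and we know of no other proof of it. Tsikouras et al. [TPMT25] allow small penalties by training the biases, and their guarantee concerns second-order stationary points. Demir and Doğan [DD26] study the weights orthogonal to the teacher in a proportional limit. Like us, both works split the input into relevant and irrelevant parts. Both then apply Stein's lemma.

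**Convexity under misspecification.** Li and Duan [LD89] used Jensen's inequality to show that a *linear* predictor fitted with a convex loss aligns with a single-index target. Lemma 1 carries this idea to a non-convex student by adding a convexifying term. Such terms are classical in the theory of differences of convex functions [Har59, VZ09]. The quadratic case is the familiar weak convexity of a Lipschitz convex function composed with a smooth map [DP19].

**High-probability bounds for SGD.** Spending part of the contraction to pay for a state-dependent variance is a known technique. It appears in various forms in [HLPR19, LNN+23, CFW25] and in [MPG+22] itself, and Proposition 3 is a compact instance of it. General results for contractive stochastic approximation [CFW25, Cha26] assume that the whole mean update is a contraction, which can fail here. The decaying schedule goes back to [GLQ+19].

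## 2 Preliminaries: The Student, the Teacher and the Principal Subspace

The student has $m$ neurons, with first-layer weights $w_i$ forming the rows of $W\in\mathbb R^{m\times d}$:
$$\hat y(x;W)=f(Wx+b),\qquad f(z)=\sum_{i=1}^m a_i\sigma(z_i).$$
Only $W$ is trained. The population risk is $R(W)=\mathbb E[\ell(\hat y(x;W),y)]$.

**Assumption 1 (Data).** The samples $(x^{(t)},y^{(t)})$ are independent copies of $(x,y)$, where $x\sim\mathcal N(0,I_d)$ and $y=g(\langle u_1,x\rangle,\dots,\langle u_k,x\rangle;\epsilon)$. The link $g$ is measurable and the noise $\epsilon$ is independent of $x$.

Let $v_\parallel$ be the orthogonal projection of $v\in\mathbb R^d$ onto $\operatorname{span}(u_1,\dots,u_k)$, and let $v_\perp=v-v_\parallel$. Matrices are projected row by row. The principal subspace is $\{W:W_\perp=0\}$.

**Assumption 2.A (Smooth activation).** We have $|\sigma|,|\sigma'|,|\sigma''|\le1$, $\ell(\hat y,y)=\frac12(\hat y-y)^2$, and $|y|\le K$ almost surely.

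**Assumption 2.B (ReLU activation).** We have $\sigma(z)=\max(z,0)$ and $\sigma'(z)=\mathbf 1(z\ge0)$. The loss is convex and differentiable in $\hat y$, with $|\partial_1\ell|\le1$.

**Assumption 3 (Initialization).** The variables $\sqrt d\,W^0_{ij}\sim\mathcal N(0,1)$, $ma_i\sim\mathrm{Unif}([-1,1])$ and $b_i\sim\mathrm{Unif}(\{-1,1\})$ are independent of each other and of the data.

Each assumption is implied by its namesake in [MPG+22]. Set $\kappa=1+K$ under Assumption 2.A and $\kappa=1$ under Assumption 2.B. Since $\|a\|_\infty\le1/m$, the stochastic gradient satisfies
$$\nabla_W\ell=q(Wx+b,y)\,x^\top,\qquad q(z,y):=\partial_1\ell(f(z),y)\;a\circ\sigma'(z),\qquad \|q\|_2\le\frac{\kappa}{\sqrt m}.\tag{2.1}$$

### 2.1 Warm-Up: The Population Gradient

We first bound how strongly the population gradient can push the weights away from the principal subspace. Define
$$\zeta_a=\|a\|_1+\mathbb E|y|\ \ \text{under Assumption 2.A},\qquad \zeta_a=\frac1{\sqrt{2\pi e}}\ \ \text{under Assumption 2.B}.$$

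**Lemma 1.** *Suppose Assumption 1 and either Assumption 2.A or 2.B hold. Fix $a$ with $\|a\|_\infty\le1/m$ and $b\in\{-1,1\}^m$. Then, for every $W$,*
$$-\mathbb E\,\langle\nabla_W\ell,W_\perp\rangle_F\le\zeta_a\,\frac{\|W_\perp\|_F^2}{m}.$$

The idea is that $W_\perp x$ perturbs the pre-activations by centered noise that is independent of the label. On average, the slope of a convex function along such a perturbation is nonnegative. The loss is not convex in the pre-activations $z$, but it becomes convex after adding a multiple of $\sum_i z_i^2$ in the smooth case, or of $\sum_i\sigma(z_i)$ for ReLU. We pay only for this added term, which can be computed one neuron at a time. The proof is in Appendix A.

## 3 Convergence of Stochastic Gradient Descent

Online SGD with weight decay $\lambda=\tilde\lambda/m$ is the iteration
$$W^{t+1}=(1-\eta_t\lambda)W^t-\eta_t\nabla_W\ell\big(\hat y(x^{(t)};W^t),y^{(t)}\big).\tag{3.1}$$

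**Theorem 2.** *Let Assumptions 1 and 3 hold, and let $\gamma>0$ and $\delta\in(0,1)$. Suppose that $m\ge16\log(1/\delta)$ and $T\gtrsim\tilde\lambda^2/(d+\log(1/\delta))$. Write $r=\tilde\lambda/\gamma$.*

1. ***Constant step size.*** *Under Assumption 2.A, let $\eta_t=\frac{2m\log T}{\gamma T}$. Suppose $\tilde\lambda\ge1+\gamma+\sqrt{2R(W^0)}$ and $T\ge\max(2,\,12r\log r)$. Then, with probability at least $1-\delta$,*
$$\frac{\|W^T_\perp\|_F}{\sqrt m}\lesssim\kappa\sqrt{\frac{\log(T)\,(d+\log(1/\delta))}{\gamma^2T}}.$$

2. ***Decaying step size.*** *Let $\zeta=1+\mathbb E|y|$ under Assumption 2.A and $\zeta=1/\sqrt{2\pi e}$ under Assumption 2.B, and suppose $\tilde\lambda\ge\gamma+\zeta$. Let $\eta_t=m\frac{2(t+t^*)+1}{\gamma(t+t^*+1)^2}$, where $t^*\asymp r$ is large enough that $\eta_0\lambda\le1$ (it suffices that $t^*\ge2r$). Then, with probability at least $1-\delta$,*
$$\frac{\|W^T_\perp\|_F}{\sqrt m}\lesssim\kappa\sqrt{\frac{d+\log(1/\delta)}{\gamma^2T}}.$$

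**Remark.** Theorem 2 contains [MPG+22, Theorem 3]. Our opening conditions on $m$ and $T$ are the ones that close that statement. The other hypotheses compare as follows.

- In part 1, the original requires the larger penalty
$$\tilde\lambda\ge1+\gamma+\sqrt{1+2\gamma+2R(W^0)+\tfrac{C\log(T)^2d}{\gamma^2T}}.$$
It also requires $T\gtrsim(1/\delta)^{C/d}$, of which we keep only $T\ge2$. As there, $\tilde\lambda$ may depend on the initialization.
- For ReLU, the original takes $\zeta=2\sqrt{2/(e\pi)}$, which is four times our value.
- The original proof takes $K\lesssim1$, so that $\kappa\asymp1$. It also chooses the constant in $t^*\asymp r$ to make $\eta_0\lambda$ small. We have made both conventions explicit.

The theorem follows from two statements. The first treats a fixed initialization and a general schedule.

**Proposition 3.** *In the setting of Lemma 1, fix $W^0$ and $\gamma>0$. Suppose $\tilde\lambda\ge\gamma+\zeta_a$, and let the step sizes be deterministic with $0<\eta_t\lambda\le1$. For $0\le t<T$, put*
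$$\alpha_t=\frac{\gamma\eta_t}{m},\qquad\theta_t=\alpha_t\prod_{j=t+1}^{T-1}(1-\alpha_j),\qquad\theta=\max_t\theta_t,\qquad\Pi=\prod_{t=0}^{T-1}(1-\alpha_t).$$
*Then, with probability at least $1-\delta$, the quantities $X_t=\|W^t_\perp\|_F^2/m$ satisfy*
$$X_T\le\Pi X_0+\frac{\kappa^2}{\gamma^2}\Big(2d\sum_{t<T}\alpha_t\theta_t+4\theta\log(1/\delta)\Big).\tag{3.2}$$

The second shows that the penalty in part 1 meets the requirement of Proposition 3, even though it refers only to the initial risk. The reason is that a randomly initialized network is nearly uncorrelated with the sign of the label, so its risk already controls $\mathbb E|y|$.

**Lemma 4.** *Under Assumption 3, $\mathbb P(X_0>18)\le e^{-4m}$. If Assumptions 1 and 2.A also hold, then*
$$\mathbb P\Big(\zeta_a>1+\sqrt{2R(W^0)}\Big)\le e^{-m/8}.$$

These three results are proved in Appendix B.

## 4 Conclusion

Convergence of SGD to the principal subspace follows from one inequality for the population gradient, valid at every $W$. That inequality comes from convexity and from the independence of $x_\perp$ and the label. We close with two comments on scope.

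- As in [MPG+22], the penalty must exceed a fixed threshold and only the first layer is trained. The proof says nothing about small penalties or about the behavior of $W_\parallel$.
- Lemma 4 uses the law of $a$ in Assumption 3. For an arbitrary $a$ with $\|a\|_\infty\le1/m$, inequality (B.4) below gives $\zeta_a\le2+\sqrt{2R(W^0)}$. Part 1 then holds with its threshold raised by one.

## Appendix A. Proofs of Section 2.1

### A.1 Proof of Lemma 1

Under Assumption 2.A, let $\psi(v)=v^2/2$ and $L=\|a\|_1+|y|$. Under Assumption 2.B, let $\psi=\sigma$ and $L=1$. In both cases:

- $|\partial_1\ell(f(z),y)|\le L$ for all $z\in\mathbb R^m$;
- whenever $|\beta|\le L/m$, the function $\beta\sigma+\frac Lm\psi$ is convex, with subgradient $\beta\sigma'+\frac Lm\psi'$.

*Convexity.* Fix $y$ and define
$$F(z)=\ell(f(z),y)+\frac Lm\sum_i\psi(z_i),\qquad D(z)=q(z,y)+\frac Lm\psi'(z).$$
Given $z$, let $c=\partial_1\ell(f(z),y)$ and $\phi_i=ca_i\sigma+\frac Lm\psi$. Each $\phi_i$ is convex because $|ca_i|\le L/m$. Using first the convexity of $\ell(\cdot,y)$ and then that of the $\phi_i$, we get for every $\bar z$
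$$F(\bar z)-F(z)\ge\sum_i\big(\phi_i(\bar z_i)-\phi_i(z_i)\big)\ge\langle D(z),\bar z-z\rangle.$$
Exchanging $z$ and $\bar z$ and adding the two inequalities gives
$$\langle D(z),z-\bar z\rangle\ge\langle D(\bar z),z-\bar z\rangle.\tag{A.1}$$

*Independence.* Take $z=Wx+b$ and $\bar z=W_\parallel x+b$. Then $h:=z-\bar z=W_\perp x$ is centered and depends only on $x_\perp$, while $(\bar z,y)$ depends only on $(x_\parallel,\epsilon)$. The two are independent, so the right side of (A.1) has mean zero. All terms are integrable, since $D$ grows at most linearly, uniformly in $y$. By (2.1), $\langle\nabla_W\ell,W_\perp\rangle_F=\langle q(z,y),h\rangle$. Hence
$$-\mathbb E\,\langle\nabla_W\ell,W_\perp\rangle_F\le\frac1m\sum_i\mathbb E\big[L\,\psi'(z_i)\,h_i\big].$$
It remains to bound the $i$th summand by $\zeta_a\|(w_i)_\perp\|_2^2$.

*Smooth activation.* By the same independence, the summand equals
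$$\mathbb E\big[L(\bar z_i+h_i)h_i\big]=\mathbb E[L]\,\mathbb E[h_i^2]=\zeta_a\|(w_i)_\perp\|_2^2.$$

*ReLU activation.* The summand vanishes if $w_i=0$. Otherwise, let $v=1/\|w_i\|_2$ and $G=v\langle w_i,x\rangle\sim\mathcal N(0,1)$. Since $(h_i,G)$ is jointly Gaussian, $\mathbb E[h_i\mid G]=v\|(w_i)_\perp\|_2^2\,G$. As $|b_i|=1$, the summand equals
$$v\,\|(w_i)_\perp\|_2^2\;\mathbb E\big[G\,\mathbf 1(G\ge-b_iv)\big]=\frac{ve^{-v^2/2}}{\sqrt{2\pi}}\,\|(w_i)_\perp\|_2^2\le\frac{\|(w_i)_\perp\|_2^2}{\sqrt{2\pi e}}.\qquad\blacksquare$$

## Appendix B. Proofs of Section 3

We twice use the following Gaussian integral, where $\chi^2_n$ is chi-squared with $n$ degrees of freedom:
$$\mathbb E\,e^{(\chi^2_n-2n)/4}=(2/e)^{n/2}\le1.\tag{B.1}$$

### B.1 Proof of Proposition 3

Let $\mathbb E_t$ denote expectation given the samples with index less than $t$. Put $\rho_t=1-\eta_t\lambda=1-\alpha_t\tilde\lambda/\gamma$. The hypotheses give $\rho_t\ge0$, $\alpha_t>0$ and $\rho_t+\alpha_t\le1$.

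Let $\xi_t=-\langle\nabla_W\ell,W^t_\perp\rangle_F$, where the gradient is the one used at step $t$. Project (3.1), expand the square and use (2.1):
$$X_{t+1}\le\rho_t^2X_t+\frac{2\rho_t\alpha_t}{\gamma}\,\xi_t+\frac{\kappa^2\alpha_t^2}{\gamma^2}\,\|x^{(t)}\|_2^2.\tag{B.2}$$

With $s=\gamma/(2\kappa^2)$, normalize the two random terms as
$$N_t=s\big(\xi_t-(\tilde\lambda-\gamma/2)X_t\big),\qquad M_t=\tfrac14\big(\|x^{(t)}\|_2^2-2d\big).$$
Then $\mathbb E_te^{M_t}\le1$ by (B.1). Lemma 1 gives $\mathbb E_t\xi_t\le(\tilde\lambda-\gamma)X_t$, and (2.1) gives $|\xi_t|\le\kappa\|W^t_\perp x^{(t)}\|_2/\sqrt m$. Lemma 5 of Appendix C, applied to $s\xi_t$, therefore yields
$$\log\mathbb E_te^{s\xi_t}\le s(\tilde\lambda-\gamma)X_t+s^2\kappa^2X_t=s(\tilde\lambda-\gamma/2)X_t.$$
That is, $\mathbb E_te^{N_t}\le1$.

Now substitute $N_t$ and $M_t$ into (B.2). The coefficient of $X_t$ becomes
$$\rho_t(2-\rho_t-\alpha_t)=1-\alpha_t-(1-\rho_t)(1-\rho_t-\alpha_t)\le1-\alpha_t.$$
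Writing $Z_t=\rho_tN_t+\alpha_tM_t$, we obtain the pathwise inequality
$$X_{t+1}\le(1-\alpha_t)X_t+\frac{\kappa^2}{\gamma^2}\,\alpha_t\,(2d\alpha_t+4Z_t).$$
Iterating it gives
$$X_T\le\Pi X_0+\frac{\kappa^2}{\gamma^2}\Big(2d\sum_{t<T}\alpha_t\theta_t+4\sum_{t<T}\theta_tZ_t\Big).\tag{B.3}$$

Each $\theta_tZ_t/\theta$ is a convex combination of $N_t$, $M_t$ and $0$ with deterministic weights. Convexity of the exponential gives $\mathbb E_te^{\theta_tZ_t/\theta}\le1$, so $\mathbb E\exp(\sum_t\theta_tZ_t/\theta)\le1$ by the tower property. By Markov's inequality, $\sum_t\theta_tZ_t\le\theta\log(1/\delta)$ with probability at least $1-\delta$. Together with (B.3), this proves (3.2). $\blacksquare$

### B.2 Proof of Lemma 4

We have $md\,X_0\le d\|W^0\|_F^2\sim\chi^2_{md}$. By (B.1) and Markov's inequality, $\mathbb P(X_0>18)\le e^{-4md}\le e^{-4m}$.

For the second claim, condition on $(W^0,b)$ and let
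$$c_i=\mathbb E_{x,y}\big[\operatorname{sgn}(y)\,\sigma(\langle w^0_i,x\rangle+b_i)\big]\in[-1,1].$$
Then $\mathbb E|y|=\mathbb E_{x,y}[\operatorname{sgn}(y)(y-\hat y(x;W^0))]+\sum_ic_ia_i$. The first term is at most $\sqrt{2R(W^0)}$ by Jensen's inequality. Hence
$$\zeta_a\le\sqrt{2R(W^0)}+\sum_{i=1}^m\big(|a_i|+c_ia_i\big).\tag{B.4}$$
The summands are independent, lie in $[0,2/m]$, and have mean $1/(2m)$. By Hoeffding's inequality (Lemma 6), their sum exceeds $1$ with probability at most $e^{-m/8}$. $\blacksquare$

### B.3 Proof of Theorem 2

Since $e^{-m/16}\le\delta$ and $m\ge1$, the exceptional events of Lemma 4 have total probability at most $(e^{-63/16}+e^{-1/16})\delta<\frac{24}{25}\delta$. Condition on an initialization outside them. Then $X_0\le18$. Also $\tilde\lambda\ge\gamma+\zeta_a$: in part 1 this is Lemma 4, and in part 2 it holds because $\zeta_a\le\zeta$. In particular, $r\ge1$.

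We apply Proposition 3 with $\delta/25$ in place of $\delta$. For each schedule, we must check that $\eta_t\lambda=r\alpha_t\le1$ and evaluate the weights.

*Constant step size.* Here $\alpha_t=\alpha=2\log(T)/T$. If $r\le e/2$, then $r\alpha\le1$ because $\log T\le T/e$. Otherwise $4r/e\le r^3$, and concavity of the logarithm gives
$$\log T\le\frac T{4r}+\log\frac{4r}e\le\frac T{4r}+3\log r\le\frac T{2r},$$
so again $r\alpha\le1$. Since $\sum_t\theta_t=1-\Pi\le1$,
$$\Pi\le e^{-\alpha T}=\frac1{T^2},\qquad\theta\le\frac{2\log T}T,\qquad\sum_t\alpha_t\theta_t\le\frac{2\log T}T.$$

*Decaying step size.* Here $1-\alpha_t=(t+t^*)^2/(t+t^*+1)^2$. Thus $\alpha_t$ decreases, and $\eta_t\lambda\le\eta_0\lambda\le1$. The products telescope, giving $\theta_t=(2(t+t^*)+1)/(T+t^*)^2$. As $\alpha_t\le2/(t+t^*+1)$, we have $\alpha_t\theta_t\le4/T^2$. Therefore
$$\Pi=\Big(\frac{t^*}{T+t^*}\Big)^2,\qquad\theta\le\frac2T,\qquad\sum_t\alpha_t\theta_t\le\frac4T.$$

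For both schedules, the lower bound on $T$ gives
$$\Pi X_0\lesssim\frac{r^2}{T^2}=\frac{\tilde\lambda^2}{\gamma^2T^2}\lesssim\frac{d+\log(1/\delta)}{\gamma^2T}.$$
Insert these estimates into (3.2), and use $\kappa\ge1$ and $\log(25/\delta)\lesssim d+\log(1/\delta)$. In part 1, also use $\log T\ge\log2$. Taking square roots gives both bounds, with total failure probability at most $\delta$. $\blacksquare$

## Appendix C. Auxiliary Lemmas

The first lemma is a sub-Gaussian estimate of a standard kind, and we include its proof.

**Lemma 5.** *Let $x\sim\mathcal N(0,I_d)$, let $A$ be a fixed matrix, and let $\xi$ be a random variable with $|\xi|\le\|Ax\|_2$. Then $\log\mathbb Ee^{\xi}\le\mathbb E\xi+\|A\|_F^2$.*

**Proof.** By the singular value decomposition, $\|Ax\|_2^2$ is a convex combination, with fixed weights, of variables $\|A\|_F^2G_j^2$ with $G_j\sim\mathcal N(0,1)$. The function $\cosh\sqrt v=\sum_nv^n/(2n)!$ is increasing and convex on $[0,\infty)$. Hence
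$$\mathbb E\cosh\xi\le\mathbb E\cosh(\|A\|_FG_1)=e^{\|A\|_F^2/2}.$$
By Jensen's inequality and the inequality of arithmetic and geometric means,
$$e^{-\mathbb E\xi}\,\mathbb Ee^{\xi}\le\mathbb Ee^{-\xi}\;\mathbb Ee^{\xi}\le(\mathbb E\cosh\xi)^2\le e^{\|A\|_F^2}.\qquad\blacksquare$$

**Lemma 6** ([Hoe63, Theorem 2]). *If $S$ is a sum of $m$ independent random variables with values in $[0,c]$, then $\mathbb P(S-\mathbb ES\ge v)\le\exp\big(-2v^2/(mc^2)\big)$ for every $v>0$.*
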